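\documentclass[11pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb}
\newtheorem{fact}{Fact}
\newcommand{\tO}{\tilde{O}}

\begin{document}
\title{Exact and approximate maximum witnesses of Boolean matrix products without listing all witnesses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A witness for an entry of the Boolean product of two $n\times n$ matrices has rank $r$ if it is the $r$-th largest witness for that entry. Kowaluk and Lingas showed how to find, for every entry with $W>0$ witnesses, one of rank $O(\lceil W/k\rceil)$. Their method lists $k$ witnesses per entry, and for $k\ge\sqrt n$ it is no faster than computing all maximum witnesses exactly. We ask whether the cost of this listing can be avoided.

For $k=n^{\kappa}$ with $0\le\kappa\le 2\sqrt2-2$, we give a randomized algorithm that, with high probability, finds witnesses of rank at most $\lceil W/k\rceil$ in $n^{2+\theta+o(1)}$ time, where $\theta\in[\frac14,\frac12]$ satisfies $\theta+4\sqrt\theta-1/(4\theta)=2+\kappa$. For $0.401\le\kappa\le0.827$, this is polynomially faster than both listing and the best exact algorithm in the literature. For $k=\sqrt n$, the exponent drops from $2.4999$ to $2.4353$. The core is a deterministic algorithm with the same running time. It finds the exact maximum witnesses for any prescribed set of entries that have at most $n^2k$ witnesses in total, with no assumption on the other entries. We also give a quantum variant in the QRAM model, a faster randomized algorithm for witnesses of rank at most $\ell$, and an application to heaviest triangles. The stated exponents use the 2026 bounds on rectangular matrix multiplication.
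\end{abstract}

\section{Introduction}

Let $C$ be the Boolean product of $n\times n$ Boolean matrices $A$ and $B$. An index $t$ with $A[i,t]=B[t,j]=1$ is a \emph{witness} for $C[i,j]$. We write $W(i,j)$ for the number of such indices, and say that the $r$-th largest of them has \emph{rank} $r$. The maximum witness problem (MW) asks for the witness of rank $1$ for every non-zero entry.

Czumaj, Kowaluk and Lingas \cite{CKL} introduced MW in order to compute lowest common ancestors in directed acyclic graphs. It also underlies bottleneck paths \cite{SYZ} and heaviest triangles \cite{VWY} in vertex-weighted graphs. Their algorithm multiplies strips of $A$ and $B$ and then scans one strip per entry. With the recent bounds on matrix multiplication \cite{OA,Uz,ABZ}, it takes $n^{2.5+o(1)}$ time. Alman, Nogler and Vassilevska Williams \cite{ANV} have lowered this to $O(n^{2.4998668})$.

Kowaluk and Lingas \cite{KL} proposed to trade rank for time. One of their algorithms returns witnesses of rank $O(\lceil W(i,j)/k\rceil)$, so the reported witness lies roughly in the top $1/k$ fraction. It thins out the witnesses at random, lists $k$ of them for each entry by the method of \cite{GKL}, and keeps the largest. The listing amounts to $\tO(k)$ products of $n\times(n/k)$ and $(n/k)\times n$ matrices. For $k=n^\kappa$, the current bounds give it the exponent
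\begin{equation}\label{eq:list}
2+\frac1{4(1-\kappa)}\quad\mbox{if }\kappa\le\tfrac12,\qquad\qquad 2+\kappa\quad\mbox{if }\kappa\ge\tfrac12 .
\end{equation}
No progress on matrix multiplication can bring this method below $n^2k$, the length of the lists. In particular, it gains nothing over the exact algorithms once $k\ge\sqrt n$. Yet all but one element of each list is thrown away. This raises the question studied here: \emph{can one exploit that an entry has only $k$ witnesses, and find the largest of them, in less time than it takes to write them down?}

In the first part of the paper, we answer this question affirmatively for $n^{0.421}\le k\le n^{0.827}$. For $0\le\kappa\le2\sqrt2-2\approx0.828$, let $\theta(\kappa)$ be the unique solution in $[\frac14,\frac12]$ of
\begin{equation}\label{eq:theta}
\theta+4\sqrt\theta-\frac1{4\theta}=2+\kappa .
\end{equation}
Given any set $U$ of entries with at most $n^{2+\kappa}$ witnesses in total, we find all their maximum witnesses deterministically in $n^{2+\theta(\kappa)+o(1)}$ time (Theorem~\ref{th:exact}). For example, $U$ can be the set of all entries with at most $n^\kappa$ witnesses. Nothing is assumed about the entries outside $U$, so both $A$ and $B$ may be dense.

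In the second part, we turn to approximation. Within the same time, a randomized algorithm finds for every non-zero entry a witness of rank at most $\lceil W(i,j)/n^\kappa\rceil$ (Theorem~\ref{th:rel}). Table~\ref{tab} compares the exponents. The new bound is the smallest of the three for $0.401\le\kappa\le0.827$.

\begin{table}
\centering
\begin{tabular}{l|ccccc}
$\kappa$ & $0.45$ & $0.5$ & $0.6$ & $0.7$ & $0.8$\\ \hline
listing \cite{GKL,KL} & ~$2.4546$~ & ~$2.5$~ & ~$2.6$~ & ~$2.7$~ & ~$2.8$~\\
exact MW \cite{ANV} & ~$2.4999$~ & ~$2.4999$~ & ~$2.4999$~ & ~$2.4999$~ & ~$2.4999$~\\
this paper & $2.4261$ & $2.4353$ & $2.4543$ & $2.4740$ & $2.4942$
\end{tabular}
\medskip
\caption{Exponents, rounded up, for finding witnesses of rank $O(\lceil W(i,j)/n^\kappa\rceil)$. All three rows use Fact~\ref{f:mm}.}\label{tab}
\end{table}

In the QRAM model, a quantum variant improves on both listing and the quantum algorithm of \cite{KL} for $0.26\le\kappa\le0.378$ (Theorem~\ref{th:q}). We also revisit the other relaxation from \cite{KL}, witnesses of rank at most $\ell$. Simple sampling finds them in $n^{9/4+o(1)}+n^{5/2+o(1)}/\sqrt\ell$ time with high probability (Theorem~\ref{th:abs}).

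The main algorithm is a binary search in which every entry asks whether its own target interval contains a witness. We hash the intervals into $s$ classes. On average, an entry then has $O(k/s)$ candidate witnesses in the class of its target. We collect the candidates $(i,t,j)$ by the pair $(i,t)$ rather than by the entry $(i,j)$, which is another matrix product. Pairs $(i,t)$ with at most $s$ candidates have them listed. The remaining pairs form a matrix with only $O(n^2k/s^2)$ ones, and for sparse matrices the strip method is fast.

Several ingredients come from earlier work. Hashing followed by listing the false positives is familiar from fine-grained reductions \cite{Pa,VX}, and a hash function is selected by matrix multiplication in \cite{AV}. The split into edges lying in few and in many triangles is from the listing algorithm of Bj\"orklund et al.\ \cite{BPVZ}. Lemma~\ref{l:list} is a deterministic form of the multi-witness method \cite{GKL}, obtained by peeling \cite{ALLT} and small-bias spaces as in \cite{AN}. Lemma~\ref{l:sparse} uses the row balancing of Duan and Pettie \cite{DP}; for MW on sparse matrices, see also Cohen and Yuster \cite{CY}. Our contribution is the interval test of Sections~\ref{s:filter} and \ref{s:test}, which turns a bound on the number of witnesses into sparsity of a factor.

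\subsection{Organization}
Section 2 collects notation and known facts. Section 3 develops the interval test. Section 4 derives the exact algorithm and optimizes its parameters. Section 5 contains the approximation algorithms, Section 6 the quantum variant, and Section 7 the application to triangles. Final remarks follow.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. After padding with zeros, $n$ is a power of two. The notation $\tO$ hides factors polylogarithmic in $n$. An event holds \emph{almost certainly} if its probability is at least $1-n^{-\beta}$, for a constant $\beta\ge1$ of our choice. Classical algorithms run on a word RAM with $O(\log n)$-bit words.

Let $M(p,q,r)$ be the time needed to multiply integer matrices of sizes at most $p\times q$ and $q\times r$ with entries in $\{0,\dots,n\}$. It is at least the size of the input and output. As usual, $M(n^a,n^b,n^c)\le n^{\omega(a,b,c)+o(1)}$, where $\omega(a,b,c)$ is symmetric, homogeneous and subadditive. The following bound extends $\omega(1,1,1)\le9/4$ \cite{OA}. For its use on the word RAM, see \cite[Theorem 2.2]{BG}.

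\begin{fact}[{\cite[Corollary 1.2]{Uz}, \cite{ABZ}}]\label{f:mm}
In characteristic zero, $\omega(1,r,1)=2$ for $0\le r\le\frac12$, and $\omega(1,r,1)\le1+r+\frac1{4r}$ for $r\ge\frac12$.
\end{fact}

By symmetry and homogeneity, for $0<x\le1$ we get
\begin{equation}\label{eq:xx}
\omega(1,x,x)=x\,\omega(1,1/x,1)\le1+x+x^2/4 .
\end{equation}

The next fact is a restatement of the explicit construction of small-bias sample spaces.

\begin{fact}[\cite{NN,AGHP}]\label{f:bias}
For $0<\varepsilon<\frac12$, one can tabulate deterministically, in $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ time, a family $\Phi$ of $\mathrm{poly}(\log n,1/\varepsilon)$ functions $\varphi:[n]\to\{0,1\}$ such that any two distinct $x,y\in[n]$ satisfy $\varphi(x)=\varphi(y)$ for at most $(\frac12+\varepsilon)|\Phi|$ functions $\varphi\in\Phi$.
\end{fact}

Throughout, we fix $\varepsilon=1/(2\log n+6)$ and such a family $\Phi$. Then $|\Phi|=\tO(1)$, and
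\begin{equation}\label{eq:half}
(\tfrac12+\varepsilon)^r\le 2^{-r}e^{2\varepsilon r}<3\cdot2^{-r}\qquad\mbox{for }0\le r\le\log n+3 .
\end{equation}

\begin{fact}[\cite{AN}]\label{f:an}
One witness for each non-zero entry of an $n\times n$ Boolean product can be found in $n^{\omega(1,1,1)+o(1)}$ time.
\end{fact}

\begin{fact}[{\cite[Theorem 4.4]{MU}}]\label{f:ch}
If $Z$ is a sum of independent $0$--$1$ random variables and $R\ge6\,\mathrm{E}[Z]$, then $\Pr[Z\ge R]\le2^{-R}$.
\end{fact}

\section{Testing intervals for witnesses}

An instance of the \emph{interval test} consists of the matrices $A,B$, a partition $\mathcal I$ of $[n]$ into intervals, a set $U\subseteq[n]^2$ of entries, and a \emph{target} $I(i,j)\in\mathcal I$ for each $(i,j)\in U$. For each $(i,j)\in U$, we must decide whether $C[i,j]$ has a witness in its target. We put
\[
\tau=\sum_{(i,j)\in U}W(i,j).
\]
The parameters $s$ and $b$ below are powers of two not exceeding $n$.

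\subsection{Counting and listing witnesses}

In this subsection, $X$ and $Y$ are Boolean matrices of sizes $n\times n$ and $n\times q$, where $q\le n$.

\begin{lemma}\label{l:count}
Let $[n]$ be partitioned into $O(s)$ classes. In $O(s\,M(n,n/s,q))$ time one can compute, for every entry of $XY$ and every class, the number and the sum of the witnesses for the entry that lie in the class.
\end{lemma}
\begin{proof}
Cut each class into pieces of $n/s$ indices and at most one smaller piece. There are $O(s)$ pieces. For each piece, multiply the corresponding columns of $X$ by the corresponding rows of $Y$ over the integers, and add the results within each class. This gives the numbers. For the sums, first multiply the $j$-th column of $X$ by $j$, for every $j$. \qed
\end{proof}

\begin{lemma}\label{l:list}
In $\tO(s\,M(n,n/s,q))$ deterministic time, one can list all witnesses for every entry of $XY$ that has at most $s$ witnesses.
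\end{lemma}
\begin{proof}
Lemma~\ref{l:count} identifies these entries. For such an entry $e$, let $R_e$ be the set of its witnesses that have not been reported yet, and let $R=\sum_e|R_e|>0$. We describe a phase that reports at least $R/2$ of them. Then $O(\log n)$ phases suffice.

Consider a function $f:[n]\to\{0,1\}^r$ with $2^r\le8s$. By Lemma~\ref{l:count}, we can compute the size and the sum of $R_e\cap f^{-1}(z)$ for all $e$ and $z$ in $O(s\,M(n,n/s,q))$ time. This includes the $O(nqs)$ time needed to subtract the witnesses reported earlier. From the sizes we obtain the number $K(f)$ of triples $(e,j,j')$ such that $j,j'\in R_e$, $j\ne j'$ and $f(j)=f(j')$.

Start with the constant function $f$, for which $K(f)\le sR$. Then, $\log(8s)$ times, append to $f$ the bit $\varphi\in\Phi$ that minimizes the new value of $K$. By Fact~\ref{f:bias}, the average of the new value over $\Phi$ is at most $\frac12+\varepsilon$ times the old one. By (\ref{eq:half}), the final function satisfies $K(f)\le3sR/(8s)<R/2$.

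An element $j\in R_e$ that is not alone in $R_e\cap f^{-1}(f(j))$ occurs in a triple $(e,j,j')$ counted by $K(f)$. Hence more than $R/2$ unreported witnesses are alone. Each of them is read off as the sum of a set of size one. \qed
\end{proof}

\subsection{The test for a sparse left factor}

\begin{lemma}\label{l:sparse}
If $A$ has $m$ ones, then the interval test can be solved deterministically in $O((n/b)M(n,b,n)+mb)$ time.
\end{lemma}
\begin{proof}
Assume $m>0$ and put $c=\lceil mb/n^2\rceil$. Cut $[n]$ into $n/b$ strips of $b$ consecutive indices. Within each row of $A$ and each strip, divide the ones from left to right into \emph{segments} of $c$ ones, the last of which may be shorter. The number of segments is at most $m/c+n^2/b\le2n^2/b$.

View each segment as a Boolean row vector of length $b$. For each strip, stack its segments into matrices with $n$ rows, padding the last one. This yields at most $3n/b$ matrices altogether. Multiply each of them by the $b$ rows of $B$ that belong to its strip. We now know, for every segment of a row $i$ and every column $j$, whether the segment contains a witness for $C[i,j]$.

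For $(i,j)\in U$, go through the segments of row $i$. They span pairwise disjoint ranges of indices. Those whose range lies inside $I(i,j)$ are settled by the products, and those whose range misses $I(i,j)$ are skipped. At most two segments remain, and we scan them in $O(c)$ time.

Going through the segments takes $O(n^3/b)$ time in total, which is within the cost of the products. The scans take $O(n^2c)=O(n^2+mb)$ time. \qed
\end{proof}

\subsection{Filtering the witnesses}\label{s:filter}

A \emph{labeling} is a function $h:[n]\to\{0,1\}^r$ that is constant on every interval of $\mathcal I$. We write $h(i,j)$ for its value on $I(i,j)$. A \emph{candidate} for $(i,j)\in U$ is a witness $t$ for $C[i,j]$ with $h(t)=h(i,j)$, and $N_h(i,j)$ is the number of candidates. Every witness in the target is a candidate. For $\varphi\in\Phi$, let $h\varphi$ be the labeling obtained by appending the bit $\varphi(\min I)$ to the label of each $I\in\mathcal I$.

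We want few candidates. No labeling removes the witnesses inside a target, and there may be many of these. However, if the number of candidates for an entry fails to drop, this itself proves that the answer for the entry is ``Yes''.

\medskip
\noindent{\bf procedure} $\mathit{Filter}$\\
{\em Input:} an instance of the interval test and the parameter $s$.\\
{\em Output:} a set $U'\subseteq U$ and a labeling $h$ with at most $s$ values.
\begin{enumerate}
\item Set $U'\leftarrow U$, and let $h$ assign the empty string to every index.
\item {\bf repeat} $\log s$ times
\begin{enumerate}
\item Compute $N_h(i,j)$ and $N_{h\varphi}(i,j)$ for all $(i,j)\in U'$ and $\varphi\in\Phi$.
\item Remove from $U'$ every entry that violates
\begin{equation}\label{eq:drop}
\frac1{|\Phi|}\sum_{\varphi\in\Phi}N_{h\varphi}(i,j)\le(\tfrac12+\varepsilon)N_h(i,j).
\end{equation}
\item Set $h\leftarrow h\varphi$ for a function $\varphi\in\Phi$ minimizing $\sum_{(i,j)\in U'}N_{h\varphi}(i,j)$.
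\end{enumerate}
\end{enumerate}

\begin{lemma}\label{l:filter}
$\mathit{Filter}$ runs in $\tO(s\,M(n,n/s,n))$ time. Every entry in $U\setminus U'$ has a witness in its target, and $\sum_{(i,j)\in U'}N_h(i,j)\le3\tau/s$.
\end{lemma}
\begin{proof}
Every labeling considered has at most $s$ values. So Step 2(a) consists of $|\Phi|+1$ applications of Lemma~\ref{l:count}, and the time bound follows.

Suppose that $(i,j)$ has no witness in its target. Then each of its candidates lies in an interval other than $I(i,j)$. By Fact~\ref{f:bias}, such a candidate remains one under $h\varphi$ for at most $(\frac12+\varepsilon)|\Phi|$ functions $\varphi$. Thus (\ref{eq:drop}) holds, and the entry is never removed.

The sum $\sum_{U'}N_h$ starts at $\tau$, and Step 2(b) does not increase it. After that step, (\ref{eq:drop}) holds for all entries of $U'$. Summing it over $U'$ shows that Step 2(c) multiplies the sum by at most $\frac12+\varepsilon$. The last claim follows from (\ref{eq:half}). \qed
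\end{proof}

\subsection{The general test: collecting candidates from another side}\label{s:test}

Given the output of $\mathit{Filter}$, define the \emph{load} of a pair $(i,t)\in[n]^2$ by
\[
L(i,t)=|\{j:\ (i,j)\in U',\ h(i,j)=h(t),\ B[t,j]=1\}| .
\]
For all indices $t$ with the same label, the loads form a single matrix product. Its witnesses are the column indices $j$.

\medskip
\noindent{\bf Algorithm 1}\\
{\em Input:} an instance of the interval test and the parameters $s,b$.\\
{\em Output:} ``Yes'' or ``No'' for every entry in $U$.
\begin{enumerate}
\item Run $\mathit{Filter}$, and answer ``Yes'' for all entries in $U\setminus U'$.
\item Cut the label classes of $h$ into at most $2s$ pieces of at most $n/s$ indices each.
\item {\bf for} each piece $P$, with label $z$, {\bf do}
\begin{enumerate}
\item Form the $n\times n$ Boolean matrix $X_P$ whose ones are the entries $(i,j)\in U'$ with $h(i,j)=z$. Form the $n\times|P|$ matrix $Y_P$ with $Y_P[j,t]=B[t,j]$ for $t\in P$.
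\item Compute the integer product $X_PY_P$. Its $(i,t)$ entry is $L(i,t)$.
\item By Lemma~\ref{l:list}, list the witnesses $j$ for all entries $(i,t)$ of $X_PY_P$ with $L(i,t)\le s$. Answer ``Yes'' for $(i,j)$ whenever a listed triple satisfies $A[i,t]=1$ and $t\in I(i,j)$.
\end{enumerate}
\item Let $A'[i,t]=1$ exactly when $A[i,t]=1$ and $L(i,t)>s$. By Lemma~\ref{l:sparse}, solve the interval test for $A'$, $B$ and $U'$, and adopt its ``Yes'' answers.
\item Answer ``No'' for all other entries in $U$.
\end{enumerate}

\begin{lemma}\label{l:heavy}
The matrix $A'$ has at most $3\tau/s^2$ ones.
\end{lemma}
\begin{proof}
Both sides of the identity
\[
\sum_{(i,t):\,A[i,t]=1}L(i,t)=\sum_{(i,j)\in U'}N_h(i,j)
\]
count the triples $(i,t,j)$ in which $(i,j)\in U'$ and $t$ is a candidate for $(i,j)$. The right side is at most $3\tau/s$ by Lemma~\ref{l:filter}. Each one of $A'$ contributes more than $s$ to the left side. \qed
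\end{proof}

\begin{lemma}\label{l:test}
Algorithm 1 solves the interval test deterministically in time
\begin{equation}\label{eq:time}
\tO\Big(s^2M(n,n/s,n/s)+\frac nb\,M(n,b,n)+\frac{\tau b}{s^2}\Big).
\end{equation}
\end{lemma}
\begin{proof}
The answers in Step 1 are correct by Lemma~\ref{l:filter}. A ``Yes'' in Step 3 or 4 comes from an actual witness in the target.

Conversely, let $t\in I(i,j)$ be a witness for an entry $(i,j)\in U'$, and let $P$ be the piece containing $t$. Since $h(t)=h(i,j)$, we have $X_P[i,j]=Y_P[j,t]=1$. If $L(i,t)\le s$, then $j$ is listed for $(i,t)$ in Step 3(c). Otherwise $A'[i,t]=1$, so $t$ is a witness for the $(i,j)$ entry of $A'B$, and Step 4 answers ``Yes''.

Splitting the right factor into $s$ groups of columns gives $M(n,n/s,n)=O(s\,M(n,n/s,n/s))$. So Step 1 is within the first term of (\ref{eq:time}). By Lemmas~\ref{l:count} and \ref{l:list} with $q=n/s$, one iteration of Step 3 takes $\tO(s\,M(n,n/s,n/s))$ time. This covers the $O(n^2)$ time needed to form $X_P$ and to inspect the listed triples. There are at most $2s$ iterations. By Lemmas~\ref{l:sparse} and \ref{l:heavy}, Step 4 is within the last two terms. \qed
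\end{proof}

\section{Maximum witnesses for entries with few witnesses}

\noindent{\bf Algorithm 2}\\
{\em Input:} Boolean $n\times n$ matrices $A,B$, a set $U\subseteq[n]^2$, and the parameters $s,b$.\\
{\em Output:} the maximum witness for each non-zero entry in $U$, and ``No'' for each zero entry in $U$.
\begin{enumerate}
\item Set $J(i,j)\leftarrow[n]$ for all $(i,j)\in U$.
\item {\bf for} $d=1,\dots,\log n$ {\bf do}
\begin{enumerate}
\item Let $\mathcal I$ be the partition of $[n]$ into $2^d$ intervals of equal length, and let $I(i,j)$ be the upper half of $J(i,j)$. Run Algorithm 1.
\item Replace $J(i,j)$ by its upper half if the answer is ``Yes'', and by its lower half otherwise.
\end{enumerate}
\item For each $(i,j)\in U$, return the only element of $J(i,j)$ if it is a witness, and ``No'' otherwise.
\end{enumerate}

The interval $J(i,j)$ always contains the maximum witness, if one exists. The set $U$, and hence $\tau$, is the same in all rounds. So Lemma~\ref{l:test} yields the following theorem.

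\begin{theorem}\label{th:gen}
Let $U$ be a set of entries of an $n\times n$ Boolean product with $\tau$ witnesses in total. For any powers of two $s,b\le n$, Algorithm 2 finds the maximum witnesses for all non-zero entries in $U$ deterministically within the time bound (\ref{eq:time}).
\end{theorem}

\subsection{Choosing $s$ and $b$}

Let $\tau\le n^{2+\kappa+o(1)}$. Take $s=n^\sigma$ and $b=n^\lambda$, rounded to powers of two, where $\sigma,\lambda\in[0,1]$. The exponent of (\ref{eq:time}) is then at most
\begin{equation}\label{eq:exp}
\max\{\,2\sigma+\omega(1,1-\sigma,1-\sigma),\ \ 1-\lambda+\omega(1,\lambda,1),\ \ 2+\kappa+\lambda-2\sigma\,\}.
\end{equation}
The left side of (\ref{eq:theta}) increases from $\frac54$ to $2\sqrt2$ on $[\frac14,\frac12]$. So $\theta(\kappa)$ is well defined and increasing for $0\le\kappa\le2\sqrt2-2$.

\begin{theorem}\label{th:exact}
Let $0\le\kappa\le2\sqrt2-2$, and let $U$ be a set of entries of an $n\times n$ Boolean product with at most $n^{2+\kappa+o(1)}$ witnesses in total. The maximum witnesses for all non-zero entries in $U$ can be found deterministically in $n^{2+\theta(\kappa)+o(1)}$ time.
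\end{theorem}
\begin{proof}
Put $\theta=\theta(\kappa)$, $\sigma=2\sqrt\theta-1\in[0,\sqrt2-1]$ and $\lambda=1/(4\theta)\in[\frac12,1]$. By (\ref{eq:xx}), the first term of (\ref{eq:exp}) is at most
\[
2+\sigma+\frac{(1-\sigma)^2}4=2+\frac{(1+\sigma)^2}4=2+\theta .
\]
By Fact~\ref{f:mm}, the second term is at most $2+1/(4\lambda)=2+\theta$. The third term is $4+\kappa+1/(4\theta)-4\sqrt\theta$, which equals $2+\theta$ by (\ref{eq:theta}). \qed
\end{proof}

One integer product gives all the numbers $W(i,j)$ in $n^{9/4+o(1)}$ time. So we can take $U$ to be the set of all entries with few witnesses.

\begin{corollary}\label{c:few}
For $0\le\kappa\le2\sqrt2-2$, the maximum witnesses for all non-zero entries with at most $n^\kappa$ witnesses can be found deterministically in $n^{2+\theta(\kappa)+o(1)}$ time. For $\kappa=\frac12$, the time is $O(n^{2.4353})$.
\end{corollary}

We now verify the comparisons made in the introduction. By (\ref{eq:theta}), the inequality $\theta<1/(4(1-\kappa))$ is equivalent to $\theta+4\sqrt\theta>3$. This holds exactly when $\kappa>(25-4\sqrt7)/36=0.40047\ldots$ Next, $\kappa-\theta=4\sqrt\theta-1/(4\theta)-2$ is increasing, and it is positive at $\kappa=0.421$. Hence we improve on (\ref{eq:list}) for $\kappa\ge0.401$, and for $\kappa\ge0.421$ the running time is polynomially below $n^{2+\kappa}$. Finally, $\theta(0.827)<0.4998$, so we improve on \cite{ANV} for $\kappa\le0.827$.

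The gain does not depend on the 2026 bounds. Earlier work \cite{ADV} gives $\omega(1,1,1)\le2.371339$, $\omega(1,1.5,1)\le2.794633$ and $\omega(1,0.6,1)\le2.092351$. By subadditivity, $\omega(1,0.7,0.7)\le0.6\,\omega(1.5,1,1)+0.1\,\omega(1,1,1)<1.914$. For $\kappa=\frac12$, the choice $\sigma=0.3$, $\lambda=0.6$ in (\ref{eq:exp}) then gives the exponent $2.514$. The bounds of \cite{ADV} give $2.5275$ for the strip algorithm and $2.5428$ for listing.

\section{Approximation algorithms}

\subsection{Rank relative to the number of witnesses}

As in \cite{KL}, we thin out the witnesses at random. Each entry is assigned a sampling rate that leaves it $\tO(k)$ witnesses, one of which has small rank. Algorithm 2 then takes the place of listing. Put $\gamma=(\beta+3)\ln n$.

\medskip
\noindent{\bf Algorithm 3}\\
{\em Input:} Boolean $n\times n$ matrices $A,B$, and a parameter $k\ge1$.\\
{\em Output:} almost certainly, a witness of rank at most $\lceil W(i,j)/k\rceil$ for each non-zero entry.
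\begin{enumerate}
\item Compute all the numbers $W(i,j)$. For each non-zero entry, put $r(i,j)=\lceil W(i,j)/k\rceil$, and let $d(i,j)$ be the least integer $d\ge0$ with $r(i,j)\le2^{d+1}\gamma$.
\item {\bf for} $d=0,\dots,\log n$ {\bf do}
\begin{enumerate}
\item Let $U_d$ be the set of non-zero entries with $d(i,j)=d$.
\item Form $A_d$ by keeping each column of $A$ independently with probability $2^{-d}$ and setting the other columns to zero.
\item Compute the integer product $A_dB$. If an entry in $U_d$ exceeds $12\gamma k$, stop and report failure.
\item Run Algorithm 2 on $A_d$, $B$ and $U_d$, and return the witnesses it finds.
\end{enumerate}
\end{enumerate}

\begin{lemma}\label{l:sample}
With probability at least $1-n^{-\beta}$, Algorithm 3 does not fail and returns a witness of rank at most $r(i,j)$ for every non-zero entry.
\end{lemma}
\begin{proof}
Fix a non-zero entry, and write $W$, $r$, $d$ for its three values. The expected number of its witnesses kept in $A_d$ is $W2^{-d}\le kr2^{-d}\le2\gamma k$. By Fact~\ref{f:ch}, the entry causes a failure with probability at most $2^{-12\gamma k}\le e^{-\gamma}$.

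If $d=0$, all its witnesses are kept. If $d>0$, then $r>2^d\gamma$ by the minimality of $d$. As $r\le W$, the probability that none of the $r$ largest witnesses is kept is $(1-2^{-d})^r\le e^{-\gamma}$. If one of them is kept, then the largest kept witness has rank at most $r$, and this is the one Algorithm 2 returns.

A union bound over the entries gives a total error probability of at most $2n^2e^{-\gamma}\le n^{-\beta}$. \qed
\end{proof}

Because of Step 2(c), every call of Algorithm 2 has $\tau\le12\gamma kn^2$. The $O(\log n)$ square products take $n^{9/4+o(1)}$ time, and $\theta(\kappa)\ge\frac14$. Theorem~\ref{th:exact} and Lemma~\ref{l:sample} therefore give our main approximation result.

\begin{theorem}\label{th:rel}
Let $0\le\kappa\le2\sqrt2-2$. A randomized algorithm running in $n^{2+\theta(\kappa)+o(1)}$ time finds, almost certainly, a witness of rank at most $\lceil W(i,j)/n^\kappa\rceil$ for every non-zero entry of an $n\times n$ Boolean product.
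\end{theorem}

\subsection{Rank at most $\ell$}

When the bound on the rank is the same for all entries, a single sampling rate suffices. The standard hitting-set argument then reduces the problem to MW with a smaller inner dimension.

\begin{theorem}\label{th:abs}
For $\ell\in[n]$, a randomized algorithm running in $n^{9/4+o(1)}+n^{5/2+o(1)}/\sqrt\ell$ time finds, almost certainly, a witness of rank at most $\ell$ for every non-zero entry of an $n\times n$ Boolean product.
\end{theorem}
\begin{proof}
Keep each index independently with probability $p=\min\{1,\gamma/\ell\}$. By Fact~\ref{f:ch}, the number $q$ of kept indices is at most $6pn=\tO(n/\ell)$, except with probability at most $e^{-\gamma}$. We stop if it is larger.

Solve MW on the kept indices by the strip algorithm \cite{CKL} with strips of width $\lceil\sqrt q\,\rceil$. That is, multiply the corresponding strips of $A$ and $B$, and for each entry scan the last strip that contains a witness. As $q\le n$, each product takes $n^{2+o(1)}$ time by Fact~\ref{f:mm}. The total is $n^{2+o(1)}\sqrt q$.

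If $W(i,j)\ge\ell$, then one of the $\ell$ largest witnesses is kept, except with probability at most $e^{-\gamma}$. In that case the witness found has rank at most $\ell$. If $0<W(i,j)<\ell$, any witness will do, and Fact~\ref{f:an} provides one in $n^{9/4+o(1)}$ time overall. A union bound completes the proof. \qed
\end{proof}

For $\ell=n^\rho$, the exponent is $\max\{\frac94,\frac{5-\rho}2\}$. With Fact~\ref{f:mm}, the bound $\tO((n/\ell)M(n,\ell,n))$ of \cite{KL} has exponent $3-\rho$ for $\rho\le\frac12$, and $2+1/(4\rho)$ otherwise. This is larger for every $\rho<1$. For rank $\sqrt n$, the exponent drops from $2.5$ to $2.25$.

The reduction also has a converse. Take an instance of MW with inner dimension $\lfloor n/\ell\rfloor$, and replace each inner index by $\ell$ consecutive copies. Then any witness of rank at most $\ell$ is a copy of the maximum witness.

\section{A quantum variant}

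We use the QRAM model of \cite{KL}, in which stored tables can be queried in superposition at unit cost. Grover's algorithm \cite{Gr}, repeated $O(\log n)$ times, almost certainly decides in $\tO(\sqrt c)$ time whether one of $c$ items is marked. For $0\le\kappa\le2^{5/4}-2\approx0.378$, let $\theta_Q(\kappa)$ be the unique solution in $[\frac14,1/\sqrt8]$ of
\[
2\theta+4\sqrt\theta-\frac1{4\theta}=2+\kappa .
\]

\begin{theorem}\label{th:q}
For $0\le\kappa\le2^{5/4}-2$, the problems in Theorems~\ref{th:exact} and \ref{th:rel} can be solved almost certainly in the QRAM model in $n^{2+\theta_Q(\kappa)+o(1)}$ time.
\end{theorem}
\begin{proof}
In Lemma~\ref{l:sparse}, replace each scan of a segment by Grover's search for an index $t$ in the segment with $t\in I(i,j)$ and $B[t,j]=1$. There are $\tO(n^2)$ searches altogether, so almost certainly all of them are correct. They take $\tO(n^2\sqrt c)=\tO(n^2+n\sqrt{mb})$ time.

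As $m\le3\tau/s^2$, the third term of (\ref{eq:exp}) becomes $2+\max\{0,(\kappa+\lambda-2\sigma)/2\}$. Put $\theta=\theta_Q(\kappa)$, $\sigma=2\sqrt\theta-1$ and $\lambda=1/(4\theta)$. The first two terms are at most $2+\theta$ as before, and $\kappa+\lambda-2\sigma=2\theta$. The analysis of Algorithm 3 is unchanged. \qed
\end{proof}

With Fact~\ref{f:mm}, the fastest quantum algorithm for MW in \cite{KL} has exponent $2+1/\sqrt8=2.3535\ldots$ Theorem~\ref{th:q} improves on it for $\kappa<2^{5/4}-2$. It improves on (\ref{eq:list}) when $2\theta_Q+4\sqrt{\theta_Q}>3$, that is, for $\kappa>0.2597\ldots$ For example, $2+\theta_Q(0.3)<2.3431$.

\section{Application to heaviest triangles}

Let $G$ be a graph on $n$ vertices with real vertex weights, and let the weight of a triangle be the sum of the weights of its vertices. As in \cite{VWY}, number the vertices by non-decreasing weight, and let both $A$ and $B$ be the adjacency matrix. For an edge $\{i,j\}$, the witnesses for $C[i,j]$ correspond to the triangles through that edge, in order of weight.

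Let $U$ consist of the pairs $(i,j)$ that are edges. Then $\tau$ is six times the number of triangles, however many common neighbors the non-adjacent pairs have. Theorems~\ref{th:exact} and \ref{th:rel} give the following.

\begin{corollary}
Let $0\le\kappa\le2\sqrt2-2$. If $G$ has at most $n^{2+\kappa}$ triangles, then a heaviest triangle through every edge that lies in a triangle can be found deterministically in $n^{2+\theta(\kappa)+o(1)}$ time. For an arbitrary $G$, a randomized algorithm with the same running time almost certainly finds, for every edge lying in $T>0$ triangles, one of the $\lceil T/n^\kappa\rceil$ heaviest of them.
\end{corollary}

For instance, a graph with $n^{2.7}$ triangles is handled exactly in $O(n^{2.474})$ time.

\section{Final remarks}

All the results hold for minimum witnesses as well, by reversing the order of the indices.

We prove no lower bounds, and we do not improve the bound for MW in general. For $\kappa\le0.4$, listing is still faster than our classical algorithm, and it would be interesting to beat it for every $\kappa>0$. We also do not know how to derandomize Theorem~\ref{th:rel} within the same time bound.

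Algorithm 1 ignores one piece of information that the binary search provides: an entry has no witnesses above its target. A test that makes use of this might extend the improvement to entries with more than $n^{0.828}$ witnesses.

\end{document}
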